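# A Square-Root Law for Community Detection in Randomly Signed Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study panels of $n$ time series whose partial correlations are independent, individually small and nearly centred, with a well-conditioned precision matrix. We show that the matrix of squared partial correlations can be estimated consistently in spectral norm from $\sqrt n\,\mathrm{polylog}(n)$ strongly mixing, light-tailed observations, however dense the network is. In block models with balanced signs and non-vanishing overall dependence, the same sample size recovers the communities, even in the presence of pervasive factors. The square root cannot be improved. For two symmetric communities, symmetric edge weights, degree much larger than $\sqrt n$ and independent Gaussian observations, we find the exact threshold $T=\sqrt{2n}/\kappa$, with $\kappa$ explicit. Above it a polynomial-time algorithm beats random guessing, and below it no procedure does.

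## 1 Introduction

A large panel rarely has enough observations to reveal its network of partial correlations edge by edge. It may still have enough to reveal the network's communities. Brownlees, Guðmundsson and Lugosi (2020), henceforth BGL, formalised this by letting a latent stochastic block model determine the precision matrix. They proved that spectral clustering of the sample covariance matrix misclassifies a fraction $O(n/T+\log n/d)$ of the $n$ series, where $T$ is the sample size and $d$ is the order of the degrees.

Their guarantee needs $T$ to be much larger than $n$, and their model needs every partial correlation to be non-negative. They leave negative weights as an open problem, because such weights threaten positive definiteness. We show that the two restrictions are connected: allowing both signs opens a regime in which far fewer observations suffice.

If all weights are positive, positive definiteness confines a typical partial correlation to order $1/d$. If the signs are balanced, order $1/\sqrt d$ is admissible. The expected precision matrix then carries no information about the communities. The information lies in the squared correlations, and a sample of length $T$ supplies about $T^2$ pairs of dates with which to estimate them.

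Our first result needs no block structure. Multiply the sample covariance matrices of two separate windows entry by entry, invert the product, and delete the diagonal. Up to sign, this estimates the squared partial correlations in spectral norm, with sampling error $\sqrt n/T$ times a power of $\log n$ (Theorem 1). The weights must be independent, small and nearly centred, and the precision matrix well conditioned. The mixing and tail conditions are weaker than those of BGL. For block models with balanced signs and edges of strength $1/\sqrt d$, the misclustering rate becomes $n/T^2$, up to logarithms, plus $\log n/d$ (Theorem 2). Pervasive factors can be added without requiring their loadings to be orthogonal to the communities (Theorem 3).

Our main result identifies the exact limit of any method (Theorem 4). It concerns two symmetric communities with symmetric weights, degree $d\gg\sqrt n$ and independent Gaussian observations. Recovery better than chance is impossible below $T=\sqrt{2n}/\kappa$ and achievable in polynomial time above it. At this sample size the presence of a given edge cannot be tested with non-trivial power. The proof shows that the panel is close to a Gaussian mixture in which the series are independent and each community has its own covariance across dates.

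Three lines of research are relevant. The first concerns clustering without observed edges. Besides BGL, it includes Wai et al. (2020), Schaub, Segarra and Tsitsiklis (2020), Bunea et al. (2020) and Martin et al. (2026), all of whom exploit structure in the covariance matrix itself. In a binary model with excitatory and inhibitory populations, Chevallier and Ost (2024) show that $T$ must be much larger than $n$. We know of no earlier square-root sample size or sharp threshold for the problem studied here.

The second concerns covariance and precision estimation. Methods such as that of Meinshausen and Bühlmann (2006) need sparsity. Without structure, even one entry of a precision matrix requires of order $n$ observations (Eldan, 2011). Our sampling bound builds on the masked covariance estimates of Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012), and on an argument of Rudelson (1999).

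The third is random matrix theory. Self-consistent equations for squared resolvent entries appear in Erdős, Knowles, Yau and Yin (2013). Lemma 1 is a spectral-norm version outside the spectrum, for arbitrary variance profiles, which we turn into an estimator. Kernel methods are known to separate mixtures through their covariances (Cohen-Steiner and de Vitis, 2019). Our analysis of the approximating mixture adapts spiked-matrix calculations (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012) and second moment arguments (Banks et al., 2018; Perry et al., 2018).

Section 2 presents the model, the estimator and its properties. Section 3 gives the threshold and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

We normalise the diagonal of the precision matrix, which is constant in BGL, to one.

**Definition 1 (Signed Partial Correlation Model).** Let $W$ be a symmetric $n\times n$ random matrix with zero diagonal and independent entries above the diagonal. Given $W$, the process $\{Y_t\}$ is stationary with mean zero and covariance matrix $\Sigma=(I-W)^{-1}$.

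The entry $W_{ij}$ is the partial correlation between series $i$ and $j$. Under our assumptions $I-W$ fails to be positive definite with vanishing probability, and on that event the data may be arbitrary. The definition includes any fixed weighted graph whose edges receive independent random signs. It also includes the following counterpart of the block model of BGL.

**Definition 2 (Signed Block Model).** Fix $k$, a constant $c>0$ and a non-singular symmetric $k\times k$ matrix $B$ with non-negative entries. Divide the vertices into $k$ communities of size at least $cn$, and let $\theta_i\in[c,1]$. Vertices $i\ne j$ in communities $s$ and $v$ are joined with probability $(d/n)\theta_i\theta_jB_{sv}\le1$. The edge weights are bounded by a constant, with common mean $\mu$ and second moment one. All edges and weights are independent. With $A$ the weighted adjacency matrix and $0<\beta\le1$, set
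$$W=\frac{\beta}{\sqrt d}\,A .$$

The parameters $d$, $\mu$ and $\beta$ may depend on $n$. Positive weights correspond to $\beta$ of order $d^{-1/2}$, whereas balanced signs allow $\beta$ to be a constant.

### 2.1 The Algorithm

We write $\circ$ for the entrywise product. The matrix $W\circ W$ is a weighted adjacency matrix of the latent graph, and it is the target of the following procedure.

> **Algorithm 1 (Hadamard Inversion)**
>
> INPUT: $Y_1,\dots,Y_T$ and the number of communities $k$.
>
> 1. Let $N=\lfloor T/3\rfloor$. Average $Y_tY_t^\top$ over the first $N$ dates to get $\hat\Sigma_1$, and over the last $N$ dates to get $\hat\Sigma_2$.
> 2. Let $\hat S$ be $-(\hat\Sigma_1\circ\hat\Sigma_2)^{-1}$ with its diagonal set to zero.
> 3. Form the $n\times k$ matrix of eigenvectors of $\hat S$ whose eigenvalues are largest in absolute value.
> 4. Scale its non-zero rows to unit length and apply $k$-means to the rows.
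>
> OUTPUT: The network estimate $\hat S$ and the $k$-means partition.

Each of $\hat\Sigma_1$ and $\hat\Sigma_2$ has rank at most $N$, but their entrywise product can have rank up to $N^2$. This is why step 2 needs no regularisation. The partition is unaffected by a common rescaling of the data. We analyse an exact minimiser of the $k$-means objective.

### 2.2 Theory

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. An event holds with high probability if its probability tends to one as $n\to\infty$. Constants may depend on the constants in the assumptions.

**Assumption 1.** We have $|W_{ij}|\le a$ for all $i,j$, and $\mathbb E\|W\|\le1-\delta$ for a fixed $\delta>0$. Every row of $\mathbb EW$ has Euclidean norm at most $b$, and
$$\varepsilon:=a\sqrt{\log n}+b+1/n\to0 .$$

The Signed Block Model satisfies this when $d/\log n\to\infty$ and $\beta(1+|\mu|\sqrt d)$ is below a suitable constant. Let $S$ be the matrix with entries $\operatorname{Var}(W_{ij})$. The first lemma explains why the algorithm works.

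**Lemma 1.** *Under Assumption 1 there is a deterministic matrix $M=\operatorname{diag}(m_1,\dots,m_n)$, with the $m_i$ bounded away from zero and infinity, such that with high probability $\|W\|\le1-\delta/2$ and*
$$\big\|(\Sigma\circ\Sigma)^{-1}-(M^{-2}-S)\big\|+\|W\circ W-S\|+\max_i|\Sigma_{ii}-m_i|=O(\varepsilon).$$
*If $\mathbb EW=0$, then also $1/m_i=1-\sum_jS_{ij}m_j+O(\varepsilon)$, uniformly in $i$.*

The lemma does not require $\|W\|$ to be small. Paths of every length contribute to $\Sigma\circ\Sigma$, and inversion removes the indirect ones.

**Assumption 2.** There are constants $c_1,c_2,c_3,\gamma_1,\gamma_2>0$ such that, given any $W$ with $\|W\|\le1-\delta/2$:

(i) the strong mixing coefficients of $\{Y_t\}$ satisfy $\alpha(h)\le e^{-c_1h^{\gamma_1}}$;

(ii) $\mathbb P(|Y_{it}|>s\mid W)\le c_3e^{-(s/c_2)^{\gamma_2}}$ for all $i$, $t$ and $s>0$.

Part (ii) restricts only the individual series, whereas BGL restrict all linear combinations.

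**Lemma 2.** *Let Assumptions 1 and 2 hold and let $\sqrt n\le T\le n$. For a constant $C_0$, with high probability,*
$$\|\hat\Sigma_1\circ\hat\Sigma_2-\Sigma\circ\Sigma\|\le\frac{\sqrt n\log^{C_0}n}{T},\qquad \|\hat\Sigma_1\|+\|\hat\Sigma_2\|\le\frac{n\log^{C_0}n}{T}.$$

**Theorem 1 (Concentration).** *Let Assumptions 1 and 2 hold. If $\sqrt n\log^{C_0+1}n\le T\le n$, then with high probability $\hat S$ is well defined and*
$$\|\hat S-W\circ W\|=O\Big(\frac{\sqrt n\log^{C_0}n}{T}+\varepsilon\Big).$$

If $T>n$, the theorem applies to the first $n$ observations. Because the bound is in spectral norm, it controls all eigenvalues of $W\circ W$ and the weights of all cuts, divided by $n$, at once. For communities it has the following consequence.

**Theorem 2 (Misclustered Vertices).** *Consider a Signed Block Model under the conditions of Theorem 1. With high probability, the fraction of vertices that Algorithm 1 misclusters, up to relabelling, is*
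$$O\Big(\frac{n\log^{2C_0}n}{\beta^4T^2}+\frac{\log n}{\beta^2d}\Big).$$

### 2.3 Discussion

When $\mu=O(d^{-1/2})$, the parameter $\beta$ can be constant. Theorem 2 then gives consistency from $\sqrt n\,\mathrm{polylog}(n)$ observations at every degree with $d/\log n\to\infty$.

Less balanced signs are also covered. With $\beta$ of order $1/(1+|\mu|\sqrt d)$, consistency holds if, in addition, $\mu^2\log n\to0$ and $(1+\mu^2d)\sqrt n\log^{C_0+1}n\le T\le n$. The gain comes from the stronger edges that cancellation permits, and we claim no improvement in the positive-weight model of BGL.

The estimator recovers the network only in the spectral sense. Suppose that the observations are independent and Gaussian. Deleting one edge then moves the law of the sample by $O(T/d)$ in Kullback–Leibler divergence. If $T/d\to0$, no test for that edge has asymptotic power above its size, even when the rest of $W$ is known. Theorem 2 shows that the communities can be recovered regardless.

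### 2.4 Common Factors

Suppose that we observe $QF_t+Y_t$, where $F_t$ is a vector of $R$ factors and $R$ is fixed and known. In each window we remove the first $R$ principal components, and we apply Algorithm 1 to the residuals.

**Assumption 3.** The rows of $Q$ are bounded and $Q^\top Q\succeq cnI$. In each window, with high probability, $\sum_tF_tF_t^\top\succeq cTI$ and $\max_i\|\sum_tY_{it}F_t\|\le\sqrt T\log^Cn$, for constants $c,C>0$.

**Theorem 3 (Common Factors).** *Under Assumptions 1–3, Theorems 1 and 2 hold for the modified algorithm, with a larger constant $C_0$.*

The loadings may, for example, be the community indicators themselves.

## 3 The Sharp Threshold

We now specialise to the symmetric two-community model.

**Assumption 4.**

(i) The labels $z_1,\dots,z_n$ are independent and uniform on $\{-1,1\}$. Given the labels, edges appear independently with probabilities $(d/n)(1+\lambda z_iz_j)\le1$, where $\lambda\in(0,1]$ is fixed.

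(ii) The weights are independent draws from a fixed bounded symmetric law with variance one, and $W=\beta A/\sqrt d$ for a fixed $\beta\in(0,1/2)$.

(iii) Given $z$ and $W$, the $Y_t$ are independent $N(0,\Sigma)$ vectors.

(iv) $d/\sqrt n\to\infty$ and $T/\sqrt n\to\tau\in(0,\infty)$.

The range of $\beta$ matches the parametrisation of BGL. The matrix $I-A/(2\sqrt d)$ has its spectrum asymptotically in $[0,2]$, like a normalised Laplacian. Using it as the Laplacian in their model, with dependence parameter $\phi>0$, gives $\beta=\phi/(2+2\phi)$.

Define
$$m=\frac{1-\sqrt{1-4\beta^2}}{2\beta^2},\qquad \kappa=\frac{\lambda\beta^2m^2}{1-\lambda\beta^2m^2},\qquad \kappa_0=\frac{\beta^2m^2}{1-\beta^2m^2}.$$
Let $\mathbf Y$ be the $n\times T$ data matrix. Let $\Psi(\mathbf Y)$ be the $n\times\binom T2$ matrix with entries $Y_{is}Y_{it}$ for $s<t$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The next algorithm uses all pairs of dates.

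> **Algorithm 2**
>
> INPUT: $\mathbf Y$ and a constant $L$.
>
> 1. Find $\hat V$ maximising $\operatorname{tr}\big(\Psi(\mathbf Y)^\top\Pi V\Pi\,\Psi(\mathbf Y)\big)$ subject to $V\succeq0$, $\operatorname{tr}V\le1$ and $V_{ii}\le L/n$ for all $i$.
> 2. Draw a centred Gaussian vector with unit variances and off-diagonal covariances $n\hat V_{ij}/L$.
>
> OUTPUT: The vector $\hat z$ of its signs.

**Theorem 4 (Sharp Threshold).** *Let Assumption 4 hold.*

*(i) If $\kappa\tau<\sqrt2$, then $\mathbb E|\hat z^\top z|/n\to0$ for every estimator $\hat z\in\{-1,1\}^n$, even if all model parameters are known.*

*(ii) If $\kappa\tau>\sqrt2$, then the polynomial-time Algorithm 2, with a sufficiently large constant $L=L(\kappa,\tau)$, satisfies $\liminf_n\mathbb E|\hat z^\top z|/n>0$.*

For instance, $\beta=0.4$ and $\lambda=0.8$ give the threshold $T=4\sqrt{2n}$. The threshold depends neither on $d$ nor on the law of the weights.

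Part (i) also shows that the sample size in Theorem 1 is optimal up to logarithms. If some estimator were consistent for $W\circ W$ in spectral norm, then subtracting $\beta^2\mathbf 1\mathbf 1^\top/n$ and taking the signs of the leading eigenvector would recover $z$.

Both parts of the theorem rest on an approximation of the whole panel. Let $\mathbb S$ be the space of symmetric $T\times T$ matrices with the Frobenius inner product. Draw $\Gamma_0$ and $\Gamma_1$ uniformly from the spheres in $\mathbb S$ of radii $T\sqrt{\kappa_0/n}$ and $T\sqrt{\kappa/n}$, independently of each other and of $z$. Condition each on having spectral norm at most $T^{-1/3}$. This event has high probability, since the unconditioned norms are $O_P(T^{-1/2})$. Given $z,\Gamma_0,\Gamma_1$, let $\mathbf Y^*$ have independent rows
$$y_i^*\sim N\big(0,\;m(I_T+\Gamma_0+z_i\Gamma_1)\big). \tag{1}$$

**Proposition 1 (Mixture Approximation).** *Under Assumption 4 one can construct $z$, matrices $X$ and $X^*$, and a standard Gaussian matrix $\mathbf N$ independent of all three, such that:*

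*(i) the law of $(z,X+\mathbf N/2)$ is within $o(1)$ of that of $(z,\mathbf Y)$ in total variation;*

*(ii) $(z,X^*+\mathbf N/2)$ has the law of $(z,\mathbf Y^*)$;*

*(iii) $\|X-X^*\|_F=o_P(\sqrt n)$.*

A typical series has Euclidean length of order $\sqrt T$ and is moved by only $o(1)$. Dependence between the series has thus been exchanged for a small community-specific dependence between the dates.

## 4 Conclusion

Balanced random signs allow strong partial correlation networks whose spectral structure can be learned from about $\sqrt n$ observations. In the symmetric Gaussian two-community model with $d\gg\sqrt n$, the threshold for beating chance is exactly $\sqrt{2n}/\kappa$. We have not determined the threshold for smaller degrees or for more communities, nor the behaviour at the threshold itself.

## A Proofs of Main Results

Symbols introduced within a proof are local to it. The constants $c,C$ may change from line to line, as may $\ell$, which denotes a constant power of $\log n$. We use four elementary facts.

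**(F1)** $\|P\circ Q\|\le\|P\|\|Q\|$, and $\|P\circ Q\|\le\|Q\|\max_iP_{ii}$ if $P\succeq0$. Also, $\|P\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum of $P$.

**(F2)** If $P$ and $Q$ have rows $p_i$ and $q_i$, then $\|\sum_ip_i\otimes q_i\|=\|P^\top Q\|_F\le\|P\|\|Q\|_F$.

**(F3)** If $P\succ0$ and $Q\succeq0$, then $\|P^{1/2}-Q^{1/2}\|_F\le\|P-Q\|_F/\lambda_{\min}(P)^{1/2}$.

**(F4)** Under $N(0,P)$, the product of the likelihood ratios of $N(0,P+\Delta)$ and $N(0,P+\Delta')$ has mean $\det(I-P^{-1}\Delta P^{-1}\Delta')^{-1/2}$, provided $\|\Delta\|,\|\Delta'\|<\lambda_{\min}(P)$.

Besides textbook inequalities, we use three results from the literature.

**(R1)** (Paulin, Mackey and Tropp, 2016, Theorem 4.2.) Let $H$ be a bounded Hermitian matrix function of independent variables, and let $H^e$ result from resampling variable $e$. Put $V=\frac12\sum_e\mathbb E'(H^e-H)^2$, where $\mathbb E'$ averages over the new variable. Then $\mathbb E\operatorname{tr}(H-\mathbb EH)^{2p}\le(4p)^p\,\mathbb E\operatorname{tr}V^p$ for every integer $p\ge1$.

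**(R2)** Let $W$ be symmetric with independent entries bounded by $a$. Then $\mathbb P(\|W\|>\mathbb E\|W\|+t)\le e^{-ct^2/a^2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). If the entries are symmetrically distributed and the variances in each row sum to at most $\sigma^2$, then $\mathbb E\|W\|\le2(1+\eta)\sigma+C_\eta a\sqrt{\log n}$ for every $\eta>0$ (Bandeira and van Handel, 2016, Corollary 3.12).

**(R3)** Let $G$ be a standard Gaussian $n\times T$ matrix, let $D=\binom T2$, and suppose $n/D\to y\in(0,\infty)$. The spectral distribution of $\Psi(G)\Psi(G)^\top/D$ converges to the Marchenko–Pastur law with ratio $y$ (Bryson, Vershynin and Zhao, 2021). Its largest eigenvalue converges in probability to $(1+\sqrt y)^2$. This is Theorem 1.2(2) of Kogan, Nandy and Huang (2024), after restoring the diagonal, which tends to one uniformly.

### Proof of Lemma 1

Let $G=((1+\mathrm i\varepsilon)I-W)^{-1}$, a complex symmetric matrix. Put $H=G\circ\bar G$, $\mathcal H=\mathbb EH$ and $\mathcal W=\mathbb EW$.

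Let $\Omega=\{\|W\|\le1-\delta/2\}$. By (R2), $\mathbb P(\Omega^c)\le e^{-c/a^2}\le n^{-c/\varepsilon^2}$, and $\|W\|$ is bounded in $L^p$ for $p=O(\log n)$. In particular, $\mathbb E[W\circ W]$ has bounded row sums. Set $\Lambda=4/\delta$ on $\Omega$ and $\Lambda=1/\varepsilon$ otherwise. For large $n$, $\Lambda$ bounds $\|G\|$, also after one entry of $W$ is resampled.

*Step 1: concentration of $H$.* Let $g_p$ be column $p$ of $G$ and let $D_p=\operatorname{diag}(g_p)$. For any matrix $P$,
$$(g_pg_q^\top)\circ P=D_pPD_q,\qquad \Big\|\sum_pD_pPD_p^*\Big\|=\|P\circ GG^*\|\le\Lambda^2\|P\|. \tag{2}$$

Resampling the entry $e=\{k,l\}$ changes it by some $\xi$ with $|\xi|\le2a$, so $\Lambda|\xi|\le2$. By the resolvent identity, $\Delta=G^e-G$ satisfies $\|\Delta\|\le\Lambda^2|\xi|$ and
$$\Delta=\xi(g_kg_l^\top+g_lg_k^\top)+\sum_{p,q\in e}c_{pq}\,g_pg_q^\top,\qquad |c_{pq}|\le\Lambda\xi^2 .$$
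Hence $H^e-H=\Delta\circ\bar G+\bar\Delta\circ G+\Delta\circ\bar\Delta$ is a sum of boundedly many terms $X_r$. Up to complex conjugation, each has one of two forms:

- $\xi D_p\bar GD_q$, with $\{p,q\}=e$;
- $D_pP$, with $p\in e$ and $\|P\|\le C\Lambda^3\xi^2$.

Since $H^e-H$ is Hermitian, $(H^e-H)^2\preceq C\sum_rX_rX_r^*$. Two applications of (2) show that terms of the first form contribute at most $Ca^2\Lambda^6$ to $\|V\|$ in (R1). For the second form, use (2) and $\sum_{e\ni p}\mathbb E'\xi^4\le Ca^2(1+\|W\|^2)$. Altogether,
$$\|V\|\le Ca^2\Lambda^8(1+\|W\|^2).$$

For $p=\lceil\log n\rceil$, Cauchy–Schwarz bounds the $L^p$ norm of the right side by $Ca^2(1+\varepsilon^{-8}e^{-c/\varepsilon^2})\le Ca^2$. By (R1) and Markov's inequality, the event
$$\Omega_1=\Omega\cap\{\|H-\mathcal H\|\le C\varepsilon\}$$
has probability at least $1-n^{-20}$.

On $\Omega_1$ we have $\|G-\Sigma\|\le C\varepsilon$, so $\|\Sigma\circ\Sigma-\mathcal H\|\le C\varepsilon$ by (F1). Define $m_i=\mathcal H_{ii}^{1/2}$. As $1/2\le\Sigma_{ii}\le2/\delta$, both $\Sigma_{ii}$ and $G_{ii}$ equal $m_i+O(\varepsilon)$ on $\Omega_1$, and $c\le m_i\le C$.

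*Step 2: an equation for $\mathcal H$.* Let $G^{(i)}$ be the resolvent with row and column $i$ removed. For $j,k\ne i$, the Schur complement formulas give
$$\frac{G_{ij}}{G_{ii}}=\sum_kW_{ik}G^{(i)}_{kj},\qquad G^{(i)}_{kj}=G_{kj}-\frac{G_{ki}G_{ij}}{G_{ii}}. \tag{3}$$
Row $i$ of $W$ is independent of $G^{(i)}$. Therefore
$$\mathbb E\Big|\frac{G_{ij}}{G_{ii}}\Big|^2=\mathbb E\sum_kS_{ik}|G^{(i)}_{kj}|^2+\mathbb E\Big|\sum_k\mathcal W_{ik}G^{(i)}_{kj}\Big|^2 . \tag{4}$$

We estimate the three integrands on $\Omega_1$. The first is $(m_i^{-2}+O(\varepsilon))H_{ij}$. For the second, use (3), the bound $\sum_kS_{ik}|G_{ki}|^2\le Ca^2$, and the inequality
$$\big||x+y|^2-|x|^2\big|\le a|x|^2+(1+a^{-1})|y|^2 .$$
They show that it differs from $(SH)_{ij}$ by at most $Ca(H+SH)_{ij}$. By (3), the third is at most $2|(\mathcal WG)_{ij}|^2+Cb^2H_{ij}$.

All these variables are at most $n^5$ on the whole probability space. So (4) gives, for $i\ne j$,
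$$\big|[(M^{-2}-S)\mathcal H]_{ij}\big|\le C\varepsilon(\mathcal H+S\mathcal H)_{ij}+2\,\mathbb E\big[1_\Omega|(\mathcal WG)_{ij}|^2\big]+n^{-10}.$$
The symmetric non-negative matrices $\mathcal H$ and $S$ have bounded row sums. The middle term has row sums $O(b^2)$ and column sums $O(\|\mathcal W\|^2)=O(1)$. The diagonal entries of $(M^{-2}-S)\mathcal H$ are $1+O(a^2)$. Thus (F1) gives
$$\|(M^{-2}-S)\mathcal H-I\|\le C\varepsilon .$$

On $\Omega_1$, replace $\mathcal H$ by $\Sigma\circ\Sigma$ and multiply by its inverse. The inverse has norm at most 4, because $\Sigma\circ\Sigma$ is a principal submatrix of $\Sigma\otimes\Sigma\succeq I/4$. This bounds the first term in the lemma.

*Step 3: the remaining claims.* The matrix Bernstein inequality gives $\|W\circ W-\mathbb E[W\circ W]\|\le C(a\sqrt{\log n}+a^2\log n)$ with high probability. Also $\|\mathbb E[W\circ W]-S\|\le b^2$ by (F1).

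If $\mathcal W=0$, take expectations in $1/G_{ii}=1+\mathrm i\varepsilon-\sum_{k,l}W_{ik}G^{(i)}_{kl}W_{li}$ to get
$$\mathbb E[1/G_{ii}]=1+\mathrm i\varepsilon-\mathbb E\sum_kS_{ik}G^{(i)}_{kk}.$$
On $\Omega_1$, (3) shows that the last sum is $\sum_kS_{ik}m_k+O(\varepsilon)$. The complement of $\Omega_1$ is negligible as before. ∎

### Proof of Lemma 2

Condition on $W$ with $\|W\|\le1-\delta/2$. Let $q=2\lceil\log n\rceil$ and write $[P]_q=(\mathbb E\|P\|^q)^{1/q}$.

First let $\hat\Sigma$ be computed from $J\le n$ independent copies of $Y_1$, and fix $P\succeq0$. Then $P\circ\hat\Sigma$ is the average of the matrices $P_t=P\circ Y_tY_t^\top\succeq0$. These satisfy $P_t^2\preceq y_*^2\|P\|P_t$, where $y_*=\max_{i,t}|Y_{it}|$ has $L^{2q}$ norm at most $\ell$.

Put $x=[P\circ(\hat\Sigma-\Sigma)]_q$. Symmetrisation, the noncommutative Khintchine inequality and Cauchy–Schwarz give
$$x\le\ell\,(\|P\|/J)^{1/2}\,(x+\|P\circ\Sigma\|)^{1/2}.$$
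Solving for $x$ and using (F1),
$$x\le\ell\Big(\sqrt{\|P\|\max_iP_{ii}/J}+\|P\|/J\Big). \tag{5}$$
The choice $P=\mathbf 1\mathbf 1^\top$ yields $[\hat\Sigma]_q\le\ell n/J$.

Now let $\hat\Sigma'$ and $\hat\Sigma''$ be two independent such matrices, each based on at least $T/\ell$ observations. Write
$$\Delta:=\hat\Sigma'\circ\hat\Sigma''-\Sigma\circ\Sigma=\hat\Sigma'\circ(\hat\Sigma''-\Sigma)+\Sigma\circ(\hat\Sigma'-\Sigma).$$
Apply (5) conditionally with $P=\hat\Sigma'$, and then with $P=\Sigma$. This gives
$$[\Delta]_q\le\ell\big(\sqrt n/T+n/T^2+T^{-1/2}\big)\le\ell\sqrt n/T. \tag{6}$$

For dependent data, split each window into residue classes modulo $h=\lceil(\log n)^{3/\gamma_1}\rceil$. Form $\Delta$ from one class in each window, so that all dates involved are at least $h$ apart. Then $\operatorname{tr}\Delta^q$ is a combination of monomials of degree at most $4q$, whose coefficients have absolute sum at most $(Cn)^q$.

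Apply Davydov's inequality $|\operatorname{Cov}(\xi,\xi')|\le C\alpha(h)^{1/2}\|\xi\|_4\|\xi'\|_4$ one date at a time. The mean of each monomial differs from its value under independence by at most $Cq\,\alpha(h)^{1/2}(Cq^{1/\gamma_2})^{4q}$. The total change in $\mathbb E\operatorname{tr}\Delta^q$ is therefore at most $e^{-c\log^3n}$.

Since $\|\Delta\|^q\le\operatorname{tr}\Delta^q\le n\|\Delta\|^q$, the bound (6) still holds. So does $[\hat\Sigma']_q\le\ell n/T$, by the same argument. The matrices in the lemma are convex combinations of these class-wise matrices, and Minkowski's and Markov's inequalities complete the proof. ∎

### Proof of Theorem 1

As $\Sigma\circ\Sigma\succeq I/4$, Lemma 2 shows that $\hat\Sigma_1\circ\hat\Sigma_2$ is invertible. Its inverse is within $O(\sqrt n\log^{C_0}n/T)$ of $(\Sigma\circ\Sigma)^{-1}$. By Lemma 1, the latter is within $O(\varepsilon)$ of $M^{-2}-W\circ W$. Deleting the diagonal at most doubles the error. ∎

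### Proof of Theorem 2

Here $a=C\beta/\sqrt d$. Testing $\|\mathbb EW\|\le1$ on $\mathbf 1$ gives $\beta|\mu|\sqrt d\le C$, so we may take $b=C/\sqrt n\le C\sqrt n/T$.

Let $Z$ be the $n\times k$ membership matrix and $\Theta=\operatorname{diag}(\theta_i)$. Up to a diagonal of size $O(1/n)$, the matrix $\mathbb E[W\circ W]$ equals $S_0=(\beta^2/n)\Theta ZBZ^\top\Theta$. Theorem 1 and Lemma 1 give
$$\eta:=\|\hat S-S_0\|=O\big(\sqrt n\log^{C_0}n/T+\beta\sqrt{\log n/d}\big).$$
We may assume that $\eta/\beta^2$ is small, as the claim is otherwise trivial.

The rest follows Rohe, Chatterjee and Yu (2011). The $k$ non-zero eigenvalues of $S_0$ have modulus at least $c\beta^2$. Its range has the orthonormal basis $U=\Theta Z(Z^\top\Theta^2Z)^{-1/2}$, whose rows have length at least $c/\sqrt n$ and normalise to the rows of $Z$.

By the Davis–Kahan theorem, the sample eigenvector matrix is within $C\eta/\beta^2$ of $UO$ in Frobenius norm, for some orthogonal $O$. After row normalisation it is within $C\sqrt n\,\eta/\beta^2$ of $ZO$. By optimality of $k$-means, the matrix of assigned centroids is within twice that distance of $ZO$.

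Hence all but $Cn\eta^2/\beta^4$ vertices have their centroid at distance less than $1/\sqrt2$ from their row of $ZO$. The $k$ open balls of this radius are disjoint, and each contains a centroid because the communities have size at least $cn$. Each therefore contains exactly one, and all these vertices are clustered correctly. ∎

### Proof of Theorem 3

Write the data in one window as $E+QF^\top$, where $E$ is $n\times N$. With high probability, $\|E\|\le\ell\sqrt n$ by Lemma 2, and the rows of $E$ have length at most $\ell\sqrt T$. Let $\hat P$ project onto the top $R$ right singular vectors of the data, and let $P$ project onto the range of $F$.

The residual $\tilde E=(E+QF^\top)(I-\hat P)$ satisfies $\|\tilde E\|\le\|E\|$ by Weyl's inequality. Hence $\|QF^\top(I-\hat P)\|\le2\|E\|$, and so $\|F^\top(I-\hat P)\|\le\ell$. Since the projections have equal rank,
$$\|\hat P-P\|=\|P(I-\hat P)\|\le\ell/\sqrt T .$$
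By Assumption 3, the rows of $EP$ have length at most $\ell$. The same is therefore true of the rows of
$$\tilde E-E=QF^\top(I-\hat P)-EP-E(\hat P-P).$$

Finally, $\hat\Sigma_1\circ\hat\Sigma_2=\Phi\Phi^\top$, where row $i$ of $\Phi$ is $N^{-1}$ times the tensor product of the $i$th rows of $E$ in the two windows. Lemma 2 gives $\|\Phi\|=O(1)$. By (F2), replacing $E$ by $\tilde E$ in both windows changes $\Phi$ by at most $\ell\sqrt n/T$ in spectral norm. Thus the first bound of Lemma 2 holds for the residuals, and the two preceding proofs apply. ∎

### Proof of Proposition 1

Fix $\delta>0$ with $2\beta<1-\delta$. Condition on $z$ with $|\mathbf 1^\top z|\le\sqrt{n\log n}$, which holds with high probability. All estimates are uniform over such $z$.

Define $\Sigma_0(W)=(I-W)^{-1}-I/4$ if $\|W\|\le1-\delta/4$, and $\Sigma_0(W)=I$ otherwise. Then $I/4\preceq\Sigma_0\preceq CI$. Given $W$, let $X$ have independent $N(0,\Sigma_0)$ columns.

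Put $m_0=m-1/4$. Given $\Gamma_0,\Gamma_1$, let $X^*$ have independent $N(0,m_0I+m\Gamma_0+mz_i\Gamma_1)$ rows. Claims (i) and (ii) hold by construction and (R2).

For (iii), we show that the laws of $X$ and $X^*$ are at distance $o(1)$ in the transport metric with cost $\min(1,\|\cdot\|_F/\sqrt n)$.

*Step 1: replacing the edge distribution.* We interpolate as in Lindeberg's method (see Chatterjee, 2006), but bound the contributions of all pairs jointly in $L^2$.

For a pair $e=\{i,j\}$, let $\nu_e$ be the law of $W_e$. Its variance is $s_e=\beta^2(1+\lambda z_iz_j)/n$. Let $\nu_e^0$ be the law of a standard normal variable clipped at $\pm\log n$ and rescaled to variance $s_e$.

The two laws share their first three moments and have fourth moments at most $C/(nd)$. They are supported in $[-a,a]$, where $a=C\max(d^{-1/2},n^{-1/2}\log n)$. Note that $a^2T\to0$.

Let $W^t$ have independent entries with laws $t\nu_e+(1-t)\nu_e^0$. By (R2), it satisfies Assumption 1 uniformly in $t\in[0,1]$. Take an $n^{-1/2}$-Lipschitz function $\varphi$ with $|\varphi|\le1$, and let $F(W)=\mathbb E[\varphi(X)\mid W]$. By Kantorovich–Rubinstein duality, it suffices in this step to show that $\frac{d}{dt}\mathbb EF(W^t)=o(1)$ uniformly in $t$ and $\varphi$.

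Let $U_e$ be the $n\times2$ matrix of the coordinate vectors in $e$, and let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then
$$\frac{d}{dt}\mathbb EF(W^t)=\mathbb E\sum_e\int F(W^t+xU_eJU_e^\top)\,\mu_e(dx), \tag{7}$$
where $\mu_e$ is $\nu_e-\nu_e^0$ translated by $-W^t_e$. The measure $\mu_e$ annihilates cubic polynomials, so
$$\Big|\int h\,d\mu_e\Big|\le\frac C{nd}\sup_{|x|\le2a}|h^{(4)}(x)|. \tag{8}$$

The event $\|W^t\|>1-\delta/2$ contributes at most $n^2e^{-c/a^2}=o(1)$ to (7). Fix $W=W^t$ outside this event. Let $\mathcal L_{e,x}$ be the likelihood ratio of $X$ under $W+xU_eJU_e^\top$ relative to $W$, and put
$$\Phi=\sum_e\int\mathcal L_{e,x}\,\mu_e(dx).$$
The sum in (7) equals $\mathbb E[\varphi\Phi\mid W]$, and $\Phi$ has conditional mean zero. By the Gaussian Poincaré inequality, the sum is at most $Cn^{-1/2}\,\mathbb E[\Phi^2\mid W]^{1/2}$ in absolute value.

By Woodbury's formula, the perturbation adds $\Sigma U_e\Xi_e(x)U_e^\top\Sigma$ to $\Sigma_0$, where
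$$\Xi_e(x)=xJ(I_2-xU_e^\top\Sigma U_eJ)^{-1}=xJ+O(|x|^2).$$
Put $R=\Sigma\Sigma_0^{-1}\Sigma$ and $R_{ef}=U_e^\top RU_f$. By (F4),
$$\psi_{ef}(x,y):=\mathbb E[\mathcal L_{e,x}\mathcal L_{f,y}\mid W]=\det\big(I_2-\Xi_e(x)R_{ef}\Xi_f(y)R_{fe}\big)^{-T/2}.$$

Define
$$\omega_{ef}=\|R_{ef}\|_F^2,\qquad u_{ef}=\|R_{ef}JR_{fe}\|_F+\|R_{fe}JR_{ef}\|_F,$$
so that $u_{ef}\le2\omega_{ef}\le C$. For $f=\{k,l\}$, the entries of $R_{ef}JR_{fe}$ are $R_{pk}R_{ql}+R_{pl}R_{qk}$ with $p,q\in e$. The rows of $R$ have bounded length, and hence
$$\sum_{e,f}u_{ef}^2\le Cn^2,\qquad\sum_{e,f}\omega_{ef}\le Cn^3. \tag{9}$$

Fix $e,f$ and drop the subscripts on $u$, $\omega$ and $\psi$. For complex $|x|,|y|\le r$ with $r$ small, the matrix $\Xi_eR_{ef}\Xi_fR_{fe}$ has trace $O(r^2u+r^4\omega)$ and determinant $O(r^4\omega^2)$. Choose
$$r=c\min\{1,(Tu)^{-1/2},(T\omega)^{-1/4}\}$$
with $c$ small. On this polydisc $\psi$ is analytic and $|\psi-1|\le C\min(1,T\omega)$. Moreover $r\ge cT^{-1/2}\ge4a$ for large $n$. Cauchy's estimate gives, for $|x|,|y|\le2a$,
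$$|\partial_x^4\partial_y^4\psi|\le Cr^{-8}\min(1,T\omega)\le C(T^4u^2+T^2\omega).$$

Applying (8) in both variables and then (9), we obtain
$$\mathbb E[\Phi^2\mid W]\le\frac{C(T^4n^2+T^2n^3)}{n^2d^2}\le\frac{Cn^2}{d^2}.$$
Thus (7) is $O(\sqrt n/d)+o(1)=o(1)$, and we may replace $W$ by $W^0$.

*Step 2: second-order structure.* Apply Lemma 1 to $W^0$, for which $\varepsilon=O(n^{-1/2}\log^{3/2}n)$. By symmetry, $m_i$ takes a value $m_+$ on one community and $m_-$ on the other, and
$$1/m_\pm=1-\tfrac12\beta^2\big((1+\lambda)m_\pm+(1-\lambda)m_\mp\big)+O(\varepsilon).$$
Subtracting the two equations gives
$$(m_+-m_-)\big(1/(m_+m_-)-\lambda\beta^2\big)=O(\varepsilon).$$

Lemma 1 also implies $M^{-2}-S\succeq cI$, since $\|\Sigma\circ\Sigma\|\le C$. Testing this on the community indicators gives $m_\pm^{-2}\ge\lambda\beta^2+c$. Hence $m_+-m_-=O(\varepsilon)$.

Testing on $\mathbf 1$ now gives $m_+<1/\beta$. The equation $1/x=1-\beta^2x$ has two simple roots with product $\beta^{-2}$, and the smaller is $m$. Therefore $m_\pm=m+O(\varepsilon)$.

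Next undo the clipping and rescaling, and add independent $N(0,2\beta^2(1+\lambda)/n)$ diagonal entries. This produces a Gaussian matrix $\tilde W$ with off-diagonal variances $s_e$, such that $\|\tilde W-W^0\|_F=O_P(1)$ and $\|\tilde W-W^0\|=O_P(\varepsilon)$.

Write $X=\Sigma_0^{1/2}G$ with $G$ standard Gaussian. By (F3), passing from $W^0$ to $\tilde W$ moves $X$ by $O_P(\sqrt T)=o_P(\sqrt n)$. We use $\tilde W$ from now on. Its law is invariant under orthogonal conjugation within each community. The law of $X$ is thus invariant under left multiplication by these transformations, and so is the law of $X^*$.

Inverting $M^{-2}-S=m^{-2}I-\beta^2(\mathbf 1\mathbf 1^\top+\lambda zz^\top)/n+o(1)$ in Lemma 1, and adjusting the diagonal, we find
$$\max_i|(\Sigma_0)_{ii}-m_0|=O_P(\varepsilon),\qquad \Sigma_0\circ\Sigma_0=m_0^2I+\frac{m^2}{n}(\kappa_0\mathbf 1\mathbf 1^\top+\kappa zz^\top)+o_P(1), \tag{10}$$
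where the last error is in spectral norm.

*Step 3: the Gram matrices.* For a matrix $X$ with rows $x_i$ and for $v\in\{\mathbf 1,z\}$, put
$$Q_v(X)=n^{-1/2}\sum_iv_i(x_ix_i^\top-m_0I_T).$$
Let $Z_0,Z_1$ be independent standard Gaussian elements of $\mathbb S$. We claim that, for both $X$ and $X^*$, the pair $(Q_{\mathbf 1},Q_z)$ can be coupled within distance $o_P(T)$ to
$$\mathcal Z=\Big(\sqrt{2(m_0^2+m^2\kappa_0)}\,Z_0,\ \sqrt{2(m_0^2+m^2\kappa)}\,Z_1\Big).$$

For $X$, condition on $\tilde W$ and put $B_v=\Sigma_0^{1/2}\operatorname{diag}(v)\Sigma_0^{1/2}$. By (10), $Q_v(X)$ is within $O_P(\varepsilon\sqrt{nT})=o_P(T)$ of
$$\mathcal F_v=n^{-1/2}\big(G^\top B_vG-\operatorname{tr}(B_v)I_T\big).$$

We use a Stein kernel, as in Ledoux, Nourdin and Peccati (2015). The coordinates of $\mathcal F=(\mathcal F_{\mathbf 1},\mathcal F_z)$ are centred quadratic forms in $G$. Gaussian integration by parts therefore gives $\mathbb E\langle\mathcal F,\nabla h(\mathcal F)\rangle=\mathbb E\langle\mathcal K,\nabla^2h(\mathcal F)\rangle$, where the $(v,w)$ block of $\mathcal K$ is the bilinear form on $\mathbb S$ given by
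$$(P,P')\mapsto2\operatorname{tr}(PN_{vw}P'),\qquad N_{vw}=G^\top B_vB_wG/n .$$

The entries of $N_{vw}$ have variance $O(1/n)$, and $\mathbb EN_{vw}=n^{-1}v^\top(\Sigma_0\circ\Sigma_0)w\,I_T$. The form $\operatorname{tr}(PNP')$ has Hilbert–Schmidt norm at most $\sqrt T\|N\|_F$. With $\mathcal K_0$ the covariance of $\mathcal Z$, (10) yields
$$\mathbb E\big[\|\mathcal K-\mathcal K_0\|_{HS}\mid\tilde W\big]\le CT^{3/2}/\sqrt n+o_P(T)=o_P(T).$$

For smooth 1-Lipschitz $h$ and independent $\mathcal Z$,
$$\frac d{dt}\mathbb Eh\big(\sqrt t\,\mathcal F+\sqrt{1-t}\,\mathcal Z\big)=\tfrac12\,\mathbb E\big\langle\mathcal K-\mathcal K_0,\nabla^2h\big(\sqrt t\,\mathcal F+\sqrt{1-t}\,\mathcal Z\big)\big\rangle .$$
Integration by parts in $\mathcal Z$ and Bessel's inequality give $\|\mathbb E_{\mathcal Z}\nabla^2h\|_{HS}\le C/\sqrt{1-t}$, with $C$ independent of the dimension. Integrating over $t$ bounds the 1-Wasserstein distance by $o_P(T)$. This proves the claim for $X$.

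For $X^*$, write $x_i^*=(m_0I+m\Gamma_0+mz_i\Gamma_1)^{1/2}g_i$ with standard Gaussian $g_i$. The square root depends only on $z_i$ and equals $\sqrt{m_0}I+o(1)$ in spectral norm. Hence, in Frobenius norm,
$$Q_z(X^*)=m\sqrt n\,\Gamma_1+m_0n^{-1/2}\sum_iz_i(g_ig_i^\top-I)+o_P(T),$$
and similarly for $Q_{\mathbf 1}$ with $\Gamma_0$.

The preceding argument with $\Sigma_0=m_0I$ couples the two terms involving the $g_i$ to independent standard Gaussians multiplied by $\sqrt2m_0$. By concentration of the Gaussian norm, $\sqrt n\,\Gamma_0$ and $\sqrt n\,\Gamma_1$ are within $O_P(1)$ of further independent standard Gaussians multiplied by $\sqrt{2\kappa_0}$ and $\sqrt{2\kappa}$. Adding variances proves the claim.

*Step 4: from Gram matrices to panels.* Let $X_\pm$ consist of the $n_\pm$ rows in each community. Then
$$X_\pm^\top X_\pm=n_\pm m_0I+\tfrac12\sqrt n\,(Q_{\mathbf 1}\pm Q_z).$$
By Step 3, the Gram matrices of $X$ and $X^*$ can be coupled within $o_P(\sqrt n\,T)$. Those of $X^*$ dominate $cnI$ with high probability. By (F3), their square roots differ by $o_P(T)=o_P(\sqrt n)$.

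By the invariance in Step 2, $X_\pm$ has the representation $O_\pm(X_\pm^\top X_\pm)^{1/2}$. Here $O_+$ and $O_-$ are uniformly distributed matrices with orthonormal columns, independent of each other and of the Gram matrices. The same holds for $X^*$. Using the same $O_\pm$ for both panels proves (iii). ∎

### Proof of Theorem 4(i)

By conditioning on its internal randomness, we may take $\hat z$ to be a deterministic function of the data. Fix $\eta\in(0,1)$, and let $\mathcal E$ be the set of pairs $(z,\mathbf y)$ with $|\hat z(\mathbf y)^\top z|\ge\eta n$. We first show that $\mathcal E$ is exponentially unlikely under the mixture (1).

Condition on $\Gamma_0$. Let $\mathbb E_0$ refer to independent $N(0,m(I+\Gamma_0))$ rows, and let $\mathcal L_{z,\Gamma}$ be the likelihood ratio of (1) with $\Gamma_1=\Gamma$. Put $\tilde\Gamma=(I+\Gamma_0)^{-1/2}\Gamma(I+\Gamma_0)^{-1/2}$. By (F4),
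$$\mathbb E_0\mathcal L_{z,\Gamma}\mathcal L_{z',\Gamma'}=\prod_i\det(I-z_iz_i'\tilde\Gamma\tilde\Gamma')^{-1/2}=\exp\big(\tfrac12z^\top z'\langle\Gamma,\Gamma'\rangle+o(n)\big).$$
The error is uniform, because the matrices have bounded Frobenius norms and spectral norms $O(T^{-1/3})$.

For independent uniform points on a sphere of radius $r$ in dimension $p$, we have $\mathbb Ee^{t\langle\Gamma,\Gamma'\rangle}\le e^{t^2r^4/(2p)}$. Here $r^2=\kappa T^2/n$ and $p\ge T^2/2$, and the conditioning on spectral norms costs a factor $1+o(1)$. Thus
$$\mathbb E_{\Gamma,\Gamma'}\mathbb E_0\mathcal L_{z,\Gamma}\mathcal L_{z',\Gamma'}\le\exp\Big(\frac{\kappa^2\tau^2}{2}\cdot\frac{(z^\top z')^2}{2n}+o(n)\Big). \tag{11}$$

Suppose that $z,z'$ are drawn independently from any law supported on $\{z:|\hat z^\top z|\ge\eta n\}$. Then $\mathbb E(z^\top z')^2=\|\mathbb Ezz^\top\|_F^2\ge\eta^4n^2$. Hence $|z^\top z'|\ge\eta^2n/2$ with probability at least $\eta^4/2$.

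For each $\mathbf y$, apply this to the posterior restricted to $\mathcal E$. With $h(\mathbf y)=\mathbb E_{z,\Gamma}[\mathcal L_{z,\Gamma}(\mathbf y)1_{\mathcal E}]$, we get
$$h^2\le2\eta^{-4}\,\mathbb E_{z,\Gamma,z',\Gamma'}\big[\mathcal L_{z,\Gamma}\mathcal L_{z',\Gamma'}1\{|z^\top z'|\ge\eta^2n/2\}\big].$$
Under the prior, $\mathbb P(z^\top z'=j)\le e^{-j^2/(2n)}$. Since $\kappa^2\tau^2<2$, (11) gives $\mathbb E_0h^2\le e^{-2cn}$, uniformly in $\Gamma_0$ and $\hat z$. Consequently,
$$\mathbb P\big((z,\mathbf Y^*)\in\mathcal E\big)=\mathbb E\,\mathbb E_0h\le e^{-cn}.$$

Now use Proposition 1. Conditionally on $(z,X,X^*)$, Cauchy–Schwarz applied to the Gaussian shift gives
$$\mathbb P_{\mathbf N}\big((z,X+\mathbf N/2)\in\mathcal E\big)\le e^{2\|X-X^*\|_F^2}\,\mathbb P_{\mathbf N}\big((z,X^*+\mathbf N/2)\in\mathcal E\big)^{1/2}.$$
With high probability $\|X-X^*\|_F^2\le cn/8$. By Jensen's inequality, $\mathbb P((z,\mathbf Y)\in\mathcal E)\le o(1)+e^{-cn/4}$. As $\eta$ is arbitrary, the claim follows. ∎

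### Proof of Theorem 4(ii)

Let $D=\binom T2$ and $y=\lim n/D=2/\tau^2$, so the hypothesis reads $\kappa>\sqrt y$. Algorithm 2 maximises
$$f(V)=\|\Psi(\mathbf Y)^\top\Pi V^{1/2}\|_F/(m\sqrt D).$$

*Step 1: reduction to a spiked matrix.* Couple $\mathbf Y$ and $\mathbf Y^*$ as in Proposition 1. Both have spectral norm $O_P(\sqrt n)$. For feasible $V$, the rows of $\Pi V^{1/2}$ have length at most $2\sqrt{L/n}$. By (F2),
$$\big\|(\Psi(\mathbf Y)-\Psi(\mathbf Y^*))^\top\Pi V^{1/2}\big\|_F\le2\sqrt{L/n}\,(\|\mathbf Y\|+\|\mathbf Y^*\|)\,\|\mathbf Y-\mathbf Y^*\|_F=o_P(\sqrt n).$$

Write $y_i^*=\sqrt m\,P_{z_i}g_i$, where $P_\pm=(I+\Gamma_0\pm\Gamma_1)^{1/2}=I+o(1)$ and the $g_i$ are the rows of a standard Gaussian matrix $G$. Then
$$y_i^*y_i^{*\top}/m=I+\Gamma_0+z_i\Gamma_1+P_{z_i}(g_ig_i^\top-I)P_{z_i}.$$
The map $x\mapsto\sum_ix_i(g_ig_i^\top-I)$ from $\mathbb R^n$ to $\mathbb S$ has norm $O_P(\sqrt n)$. Its off-diagonal part is controlled by (R3), and its diagonal part is a $T\times n$ matrix of independent centred entries with bounded fourth moments. Replacing $P_\pm$ by $I$ in the last term therefore costs $o_P(\sqrt n)$ in operator norm.

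The projection $\Pi$ removes the term $\Gamma_0$. The entries of $\Gamma_1$ above the diagonal form a vector of squared length $(1+o_P(1))\kappa D/n$. Its direction $v$ is uniform, up to an event of vanishing probability. With $u=z/\sqrt n$, we conclude that, uniformly over feasible $V$,
$$f(V)=\|B^\top\Pi V^{1/2}\|_F+o_P(1),\qquad B=H+\sqrt\kappa\,uv^\top,\qquad H=\Psi(G)/\sqrt D, \tag{12}$$
where $H$, $u$ and $v$ are independent.

*Step 2: a feasible point above the noise level.* We truncate an approximate singular vector, an idea used by Montanari and Sen (2016). For $\rho>1+\sqrt y$, let
$$\mathcal R=\begin{pmatrix}\rho I&-H\\-H^\top&\rho I\end{pmatrix}^{-1},\qquad\bar u=\binom u0,\qquad\bar v=\binom0v .$$
By (R3), $cI\preceq\mathcal R\preceq CI$ with high probability, and we work on this event.

Concentration of quadratic forms and (R3) give $\bar u^\top\mathcal R\bar v\to0$, $\bar u^\top\mathcal R\bar u\to\phi_1$ and $\bar v^\top\mathcal R\bar v\to\phi_2$ in probability, where
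$$\phi_1=\int\frac{\rho}{\rho^2-s}\,d\mathrm{MP}_y(s),\qquad\phi_2=y\phi_1+\frac{1-y}{\rho},$$
and $\mathrm{MP}_y$ is the Marchenko–Pastur law. As $\rho\downarrow1+\sqrt y$, we have $\phi_1\to y^{-1/2}$ and $\phi_2\to1$. Both vanish as $\rho\to\infty$. Since $\kappa>\sqrt y$, we can fix $\rho>1+\sqrt y$ with $\kappa\phi_1\phi_2=1$.

Put $\binom xw=\mathcal R(\bar u+\sqrt\kappa\,\phi_1\bar v)$. Substitution gives
$$Bw=\rho x+o_P(1),\qquad B^\top x=\rho w+o_P(1).$$
It follows that $\|x\|=\|w\|+o_P(1)$, that both are bounded away from zero, and that $\|B^\top x\|/\|x\|\to\rho$.

Given $H$, the vector $x$ is a bounded linear image of $(u,v)$. Hence $\mathbb E\sum_ix_i^4\le C/n$ and $\mathbb E(\mathbf 1^\top x)^2\le C$. The second bound gives $\Pi x=x+o_P(1)$.

Let $\tilde x$ be $x/\|x\|$ with the coordinates of modulus above $\sqrt{L/n}$ set to zero. By the fourth moment bound, the part removed has squared norm at most $C/L$ with probability at least $3/4-o(1)$. The matrix $\tilde x\tilde x^\top$ is feasible. For $L$ large there is therefore $\eta>0$ such that, with probability at least $2/3$,
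$$f(\hat V)\ge1+\sqrt y+2\eta .$$

*Step 3: rounding.* By (12), (R3) and $\Pi u=u+o_P(1)$,
$$f(\hat V)\le1+\sqrt y+(\kappa\,u^\top\hat Vu)^{1/2}+o_P(1).$$
Thus $u^\top\hat Vu\ge\eta^2/\kappa$ with probability at least $1/2$ for large $n$.

Let $\mathcal C\succeq(n/L)\hat V$ be the correlation matrix used in Algorithm 2. As in Nesterov (1998), the entrywise arcsine formula and the Schur product theorem give
$$\mathbb E[\hat z\hat z^\top\mid\mathbf Y,z]=\tfrac2\pi\arcsin[\mathcal C]\succeq\tfrac2\pi\,\mathcal C .$$
Consequently, for large $n$,
$$\frac{\mathbb E|\hat z^\top z|}{n}\ge\frac{\mathbb E(\hat z^\top z)^2}{n^2}\ge\frac{2}{\pi L}\,\mathbb E[u^\top\hat Vu]\ge\frac{\eta^2}{\pi L\kappa}.$$
Solving the semidefinite programme to accuracy $o(1)$ in $f$ is enough for this argument, and takes polynomial time. ∎
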